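# A Short Proof that PSDDs are Complete and Canonical

Claude

*Autonomous unpublished manuscript*

## Abstract

Kisa, Van den Broeck, Choi, and Darwiche (2014) showed that, for a fixed vtree, each probability distribution has exactly one compressed Probabilistic Sentential Decision Diagram (PSDD). We give a simpler proof. Writing the distribution as a matrix, we read the root of the PSDD off the normalized rows. One pair of equations gives both existence and uniqueness, with no merging procedure and no argument about the order of merges. We also give short proofs of their results on parameter semantics, independence and maximum likelihood estimation. All proofs start from the definitions and allow arbitrary logical constraints.

## Introduction

Canonical forms have long been central to knowledge compilation. Bryant (1986) showed that a variable order determines a unique reduced decision diagram for each Boolean function. Darwiche (2011) replaced the order by a tree of variables, called a vtree, and obtained the Sentential Decision Diagram (SDD). Kisa et al. (2014) then carried this development over to probability. Their PSDD is *complete*, in that it can represent any distribution, and *canonical*, in that a distribution and a vtree determine a single compressed diagram. We take this to be the main theorem of their paper (Theorems 9 and 10 and Corollaries 3 and 4 there).

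The original proof, which is the only one we know of, is procedural. It builds a decomposition with one element for each instantiation of the left variables. It then defines an operation that merges two elements, checks in three cases that merging preserves the distribution, and merges for as long as possible. Uniqueness is inferred from the assertion that the order of merges does not matter. To complete this argument, one must justify the assertion and also show that every compressed decomposition is reachable by merging.

Our proof needs none of these steps. We write down the equations that a decision node must satisfy in order to induce a given distribution, and observe that they have one compressed solution. The idea adapts the familiar grouping of instantiations by subfunction, on which the canonicity of SDDs rests.

We begin with an example, followed by the definitions and the main theorem. We then treat independence and learning, which the main theorem does not depend on, and close with related work. Complete proofs are in the Appendix.

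## Motivation

Kisa et al. consider a distribution over enrollments in four courses, $L$, $K$, $P$ and $A$. The root of their vtree separates $L,K$ from $P,A$. Table 1 arranges the distribution according to this split.

| $LK$ | $PA=00$ | $01$ | $10$ | $11$ | Row sum | Normalized row |
|---|---|---|---|---|---|---|
| 00 | 0 | 0 | .060 | .540 | .60 | (0, 0, .1, .9) |
| 01 | 0 | 0 | 0 | .100 | .10 | (0, 0, 0, 1) |
| 10 | .036 | 0 | .018 | .006 | .06 | (.6, 0, .3, .1) |
| 11 | .144 | 0 | .072 | .024 | .24 | (.6, 0, .3, .1) |

Table 1: The enrollment distribution as a matrix.

There are three different normalized rows, so the rows fall into three groups: $\neg L\wedge\neg K$, $\neg L\wedge K$ and $L$. These groups are the *primes* at the root of the PSDD. Their masses, $.6$, $.1$ and $.3$, are the root parameters, and their normalized rows are the distributions of the *subs*. The row sums within a group give the distribution of its prime. For example, prime $L$ gives $K$ probability $.24/.30$.

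No choice was made in reading off this node. Our proof shows that the same holds for every distribution, including those with zero rows.

## The Syntax and Semantics of PSDDs

A *vtree* is a full binary tree with one leaf for each Boolean variable. We identify a sentence with its set of models. The next two definitions are those of Kisa et al., phrased so that terminal and decision nodes can be handled together.

**Definition 1 (Syntax)** *A PSDD node $n$ for vtree node $v$ has a base $[n]$ and a set of branches, each live or dead.*

- *If $v$ is a leaf, then $n$ is a terminal node. Its branches are the two values of the variable at $v$, and $[n]$ is any set of these values. A branch is live iff it belongs to $[n]$.*
- *If $v$ has left variables $\mathbf X$ and right variables $\mathbf Y$, then $n$ is a decision node. Its branches are elements $(p_i,s_i)$, where the prime $p_i$ is a node for the left child of $v$ and the sub $s_i$ is a node for the right child. The sets $[p_i]$ are nonempty and partition the instantiations of $\mathbf X$. The base is $[n]=\bigcup_i [p_i]\times[s_i]$. An element is live iff $[s_i]\neq\emptyset$.*

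*Each branch $b$ has a parameter $\theta_b$, which is positive if $b$ is live and zero if $b$ is dead. The parameters of a node sum to $1$, unless all its branches are dead.*

The last exception covers the nodes that represent $\bot$. A PSDD is a node for the vtree root, together with its descendants. We write $\theta_i$ for the parameter of element $(p_i,s_i)$.

**Definition 2 (Semantics)** *A terminal node $n$ induces the function $\Pr_n(x)=\theta_x$. A decision node $n$ induces the function*

$$\Pr\nolimits_n(\mathbf{xy})=\theta_i\,\Pr\nolimits_{p_i}(\mathbf x)\,\Pr\nolimits_{s_i}(\mathbf y),\qquad\text{where }\mathbf x\in[p_i].\tag{1}$$

The only preliminary fact we need is that this defines a distribution.

**Lemma 1 (Base)** *The function $\Pr_n$ is positive on $[n]$ and zero elsewhere. It sums to $1$ if $[n]\neq\emptyset$.*

## Completeness and Canonicity of PSDDs

The parameters inside the prime of a dead element have no effect on (1). Uniqueness must therefore disregard them, as it does in Kisa et al. (2014, footnote 7). We make this convention explicit.

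**Definition 3 (Compression)** *Two terminal nodes are the same if their parameters are equal. Two decision nodes are the same if their elements can be paired off so that paired elements have equal parameters, the same subs, and primes that are the same (for live elements) or have equal bases (for dead elements). A PSDD is compressed if none of its decision nodes has two elements with the same sub.*

Nodes that are the same clearly have equal bases and induce equal functions. We can now state the main theorem. It includes the zero function so that false subs are covered by the induction.

**Theorem 1 (Completeness and Canonicity)** *Fix a vtree, and let $Q$ be a distribution over its variables or the zero function. Exactly one compressed PSDD induces $Q$.*

Three consequences relate this statement to other forms of the result. First, the subs of a node in a compressed PSDD induce different functions, so compression may equally be defined by comparing sub distributions.

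Second, Kisa et al. also state a one-level version for *probabilistic $\mathbf{XY}$-partitions*. These are decision nodes whose primes and subs are given as functions instead of diagrams. Replacing each such function by its compressed PSDD shows that every distribution has exactly one compressed partition, again disregarding the probabilities within a dead prime.

Third, if the primes of dead elements are required to induce uniform distributions on their bases, the same proof determines these primes too. No parameter then needs to be disregarded.

## PSDD Independence

A complete instantiation $\mathbf z$ *selects* one branch of each node. At a terminal node, it selects the value it gives to the variable. At a decision node, it selects the element whose prime it satisfies. The *route* of $\mathbf z$ starts at the root $r$, takes the selected branch, and continues into both its prime and its sub. The route thus contains one node and one branch $b_v(\mathbf z)$ for each vtree node $v$. Unfolding (1) gives

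$$\Pr\nolimits_r(\mathbf z)=\prod_v\theta_{b_v(\mathbf z)}.\tag{2}$$

**Definition 4 (Context)** *Each path from $r$ to a node $n$ defines a sub-context of $n$, namely the conjunction of the primes of the elements on the path. It is feasible if all these elements are live. The context of $n$ is the disjunction of its sub-contexts, and is feasible if one of them is.*

In other words, $\mathbf z$ satisfies a sub-context iff its route contains the corresponding path, and satisfies the context of $n$ iff its route contains $n$.

**Theorem 2 (Factorization)** *Let $r$ be a PSDD with nonempty base, and let $n$ be one of its nodes, for vtree node $v$. Let $\gamma$ be the context or a sub-context of $n$. Then $\Pr_r(\gamma)>0$ iff $\gamma$ is feasible. In that case, for all instantiations $\mathbf u$ of the variables inside $v$ and $\mathbf w$ of those outside,*

$$\Pr\nolimits_r(\mathbf{uw}\mid\gamma)=\Pr\nolimits_n(\mathbf u)\,\Pr\nolimits_r(\mathbf w\mid\gamma).$$

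Summing over $\mathbf w$ gives $\Pr_r(\mathbf u\mid\gamma)=\Pr_n(\mathbf u)$, which is Theorem 4 of Kisa et al. In particular, each parameter of $n$ is the probability, given $\gamma$, that its branch is selected. The product form is their independence result, Theorem 5.

## Learning with PSDDs

Now fix the diagram and let its parameters vary. Since estimates can vanish, we allow live branches to have parameter zero in this section (compare footnote 3 of Kisa et al.). Equation (2) still holds.

A complete dataset $\mathbf D$ is a finite multiset of complete instantiations, and its likelihood is $L(\theta)=\prod_{\mathbf d\in\mathbf D}\Pr_r(\mathbf d)$. We assume that every example lies in $[r]$, since otherwise $L$ is identically zero. Let $\#n$ and $\#b$ count the examples whose routes contain node $n$ and branch $b$.

**Theorem 3 (Maximum Likelihood)** *Parameters $\theta$ maximize $L$ iff $\theta_b=\#b/\#n$ for every branch $b$ of every node $n$ with $\#n>0$.*

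Since $\#n$ counts the examples that satisfy the context of $n$, these are the estimates in Theorem 8 of Kisa et al. Each estimate is forced whenever it is defined. When it would be $0/0$, the parameter does not affect the likelihood.

## Related Work

The closest precedent for our proof of Theorem 1 is the uniqueness of compressed partitions of Boolean functions (Darwiche 2011), where a prime collects the instantiations that leave the same subfunction. Descriptions by subfunctions also underlie the canonical forms of Bryant (1986), Bova and Szeider (2017) and Capelli et al. (2026). We replace subfunctions by normalized rows, and must in addition determine the parameters and the prime distributions.

Normalization is a standard way of making weighted diagrams canonical (Sanner and McAllester 2005; Mateescu, Dechter, and Marinescu 2008). Grouping proportional rows is the classical construction of a minimal sufficient statistic (Lehmann and Scheffé 1950). Kisa et al. themselves use conditional distributions as the subs of their initial decomposition. What we add is the observation that *every* decomposition has these subs, which makes merging unnecessary.

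Routes are the complete subcircuits of Chan and Darwiche (2006). The sampling argument for Theorem 2 uses the latent variable reading of probabilistic circuits (Peharz et al. 2017; Zhang et al. 2025). It replaces the separate inductions, and the auxiliary propositions, used for Theorems 4 and 5 of Kisa et al.

Analogues of Theorem 3 hold for selective sum-product networks (Peharz, Gens, and Domingos 2014) and staged trees (Duarte, Marigliano, and Sturmfels 2021, Proposition 11). The usual proof splits the likelihood into multinomial problems and quotes their solution. It is already short, so our gain here is modest. We avoid the quoted result by applying Pólya's proof of the AM–GM inequality (see Steele 2004, Chapter 2) once to the whole likelihood ratio.

## Conclusion

The compressed PSDD of a distribution can be read directly from the distribution. Its primes are the classes of rows with equal normalizations, its subs are those normalizations, and its parameters are the masses of the classes. Completeness and canonicity follow together from this description by induction on the vtree.

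## References

Bova, S., and Szeider, S. 2017. Circuit treewidth, sentential decision, and query compilation. In *PODS*. arXiv:1701.04626.

Bryant, R. E. 1986. Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* 35(8):677–691.

Capelli, F.; Choi, Y.; Mengel, S.; Muñoz, M.; and Van den Broeck, G. 2026. A canonical generalization of OBDD. arXiv:2604.05537.

Chan, H., and Darwiche, A. 2006. On the robustness of most probable explanations. In *UAI*.

Darwiche, A. 2011. SDD: A new canonical representation of propositional knowledge bases. In *IJCAI*, 819–826.

Duarte, E.; Marigliano, O.; and Sturmfels, B. 2021. Discrete statistical models with rational maximum likelihood estimator. *Bernoulli* 27(1). arXiv:1903.06110.

Kisa, D.; Van den Broeck, G.; Choi, A.; and Darwiche, A. 2014. Probabilistic sentential decision diagrams. In *KR*. Numbering follows the version with the appendix of proofs.

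Lehmann, E. L., and Scheffé, H. 1950. Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā* 10:305–340.

Mateescu, R.; Dechter, R.; and Marinescu, R. 2008. AND/OR multi-valued decision diagrams (AOMDDs) for graphical models. *Journal of Artificial Intelligence Research* 33:465–519.

Peharz, R.; Gens, R.; and Domingos, P. 2014. Learning selective sum-product networks. In *ICML Workshop on Learning Tractable Probabilistic Models*.

Peharz, R.; Gens, R.; Pernkopf, F.; and Domingos, P. 2017. On the latent variable interpretation in sum-product networks. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 39(10). arXiv:1601.06180.

Sanner, S., and McAllester, D. A. 2005. Affine algebraic decision diagrams (AADDs) and their application to structured probabilistic inference. In *IJCAI*, 1384–1390.

Steele, J. M. 2004. *The Cauchy–Schwarz Master Class*. Cambridge University Press.

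Zhang, H.; Wang, B.; Arenas, M.; and Van den Broeck, G. 2025. Restructuring tractable probabilistic circuits. In *AISTATS*. arXiv:2411.12256.

## Appendix: Proofs

**Lemma 1 (Base)** *The function $\Pr_n$ is positive on $[n]$ and zero elsewhere. It sums to $1$ if $[n]\neq\emptyset$.*

**Proof** For terminal nodes, this is Definition 1. For a decision node, by induction, the product in (1) is positive if $\mathbf y\in[s_i]$ and zero otherwise. Its sum over $\mathbf x\in[p_i]$ and all $\mathbf y$ is $\theta_i$, and these parameters sum to $1$ if $[n]\neq\emptyset$. □

**Theorem 1 (Completeness and Canonicity)** *Fix a vtree, and let $Q$ be a distribution over its variables or the zero function. Exactly one compressed PSDD induces $Q$.*

**Proof** We use induction on the vtree. At a leaf, the one solution is the terminal node whose parameters are the values of $Q$.

Otherwise, let the root have left variables $\mathbf X$ and right variables $\mathbf Y$. Define the row sum $Q(\mathbf x)=\sum_{\mathbf y}Q(\mathbf{xy})$ and the normalized row $Q_{\mathbf x}(\mathbf y)=Q(\mathbf{xy})/Q(\mathbf x)$, with $Q_{\mathbf x}=0$ when $Q(\mathbf x)=0$. Partition the instantiations $\mathbf x$ into *blocks* according to the function $Q_{\mathbf x}$.

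A decision node induces $Q$ iff

$$\theta_i\Pr\nolimits_{p_i}(\mathbf x)=Q(\mathbf x)\quad\text{and}\quad\Pr\nolimits_{s_i}=Q_{\mathbf x}\qquad\text{for all } i\text{ and all }\mathbf x\in[p_i].\tag{3}$$

For "if", multiply the two equations. For "only if", use (1) and Lemma 1. At a dead element, both sides of both equations vanish. At a live element, summing (1) over $\mathbf y$ gives the first equation, whose sides are positive, and dividing (1) by it gives the second.

*Uniqueness.* Suppose a compressed node induces $Q$. By induction, its subs induce different functions, so the second equation says that the sets $[p_i]$ are exactly the blocks. It also determines each $\Pr_{s_i}$. Summing the first equation over the block $B=[p_i]$ gives $\theta_i=Q(B)$, and hence $\Pr_{p_i}=Q(\mathbf X\mid B)$ if the element is live. By induction, these functions determine the subs and the primes of live elements.

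*Existence.* For each block $B$, form an element $(p_B,s_B)$ with parameter $Q(B)$. By induction, take $s_B$ to be the compressed PSDD of the normalized row common to $B$. Take $p_B$ to be that of $Q(\mathbf X\mid B)$, or of the uniform distribution on $B$ if $Q(B)=0$.

Since $Q(\mathbf x)=0$ iff $Q_{\mathbf x}=0$, the row sums in a block are all positive or all zero. Lemma 1 therefore gives $[p_B]=B$, and shows that $Q(B)=0$ iff $[s_B]=\emptyset$. The parameters sum to $1$ unless $Q=0$. The elements thus form a decision node, which satisfies (3). It is compressed because its subs induce different functions. □

**Theorem 2 (Factorization)** *Let $r$ be a PSDD with nonempty base, and let $n$ be one of its nodes, for vtree node $v$. Let $\gamma$ be the context or a sub-context of $n$. Then $\Pr_r(\gamma)>0$ iff $\gamma$ is feasible. In that case, $\Pr_r(\mathbf{uw}\mid\gamma)=\Pr_n(\mathbf u)\Pr_r(\mathbf w\mid\gamma)$ for all $\mathbf u$ inside $v$ and $\mathbf w$ outside $v$.*

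**Proof** To *run* a node $m$ with nonempty base, draw one of its branches according to its parameters. At a terminal node, output the value drawn. At a decision node, run the drawn prime and sub independently and join their outputs. The output has distribution $\Pr_m$. Indeed, by induction, a decision node outputs $\mathbf{xy}$ with probability $\sum_i\theta_i\Pr_{p_i}(\mathbf x)\Pr_{s_i}(\mathbf y)$, which reduces to (1) by Lemma 1.

Now run $r$. Every prime that is run outputs one of its own models, so the branches drawn are exactly those on the route of the final output. Hence $\gamma$ is the event that the run reaches $n$, along the given path in the case of a sub-context. A path is followed with probability equal to the product of its parameters, which is positive iff all its elements are live. This proves the first claim.

For the second, make all draws at vtree nodes outside the subtree $v$ first. They determine $\mathbf w$ and whether $\gamma$ holds. If it does, the remaining draws are a fresh run of $n$, which outputs $\mathbf u$ with probability $\Pr_n(\mathbf u)$. □

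**Theorem 3 (Maximum Likelihood)** *Parameters $\theta$ maximize $L$ iff $\theta_b=\#b/\#n$ for every branch $b$ of every node $n$ with $\#n>0$.*

**Proof** A model of a node selects a live branch and, at a decision node, satisfies both its prime and its sub. The routes of examples therefore use only live branches. Hence there are legal parameters $\hat\theta$ with $\hat\theta_b=\#b/\#n$ wherever $\#n>0$. By (2), all such $\hat\theta$ have the same positive likelihood.

Given any $\theta$, list one ratio $t=\theta_b/\hat\theta_b$ for each example and each branch $b$ on its route. A used branch $b$ of node $n$ contributes $\#b$ ratios, whose total is $\#n\cdot\theta_b$. So the $\#n$ ratios contributed by $n$ total at most $\#n$, and $\sum(t-1)\le0$ over the whole list. By (2) and the inequality $t\le e^{t-1}$, which is strict unless $t=1$,

$$\frac{L(\theta)}{L(\hat\theta)}=\prod t\;\le\;e^{\sum(t-1)}\;\le\;1.$$

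Equality holds throughout iff every $t$ is $1$, that is, iff $\theta$ and $\hat\theta$ agree on all used branches. At a node with $\#n>0$, these branches already have total parameter $1$, so both vectors vanish on the remaining branches. □
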